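# A Neyman–Pearson Oracle Inequality at All Levels Simultaneously

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Neyman–Pearson (NP) classification, the miss probability is minimized while the false alarm probability is held below a level $\alpha$. Scott and Nowak proved an oracle inequality for this problem over a hierarchy of classes with Vapnik–Chervonenkis (VC) dimensions $V_k$. It concerns one level, fixed in advance, and allows that level to be exceeded. This paper removes both restrictions. From $n_0$ and $n_1$ examples of the two classes we learn a single randomized $p$-value. With probability $1-\delta$, for every $\alpha$ and $k$ at once, thresholding it at $\alpha$ gives false alarm probability at most $\alpha$ and excess miss probability of order $\sqrt{(V_k+\log(1/\delta))/\min(n_1,\alpha n_0)}$ relative to class $k$. There is no logarithm, or iterated logarithm, of the sample sizes or of $1/\alpha$. For $\alpha\le1/4$ the bound is optimal even among learners that are given one level and one class. We deduce consistency of the whole receiver operating characteristic (ROC). The same method determines the minimax rate for the box-counting class in dimensions three and higher.**

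***Index Terms*—Model selection, Neyman–Pearson (NP) classification, oracle inequalities, $p$-values.**

## I. Introduction

The NP lemma provides one statistic, the likelihood ratio, that yields a valid and most powerful test at every level. Learning rules for NP classification usually provide less, because they are trained for a particular level. In this paper we show that one learned statistic can be valid at all levels and can attain, at each level, the minimax excess miss probability for that level. No assumption is made on the distributions, and model complexity is selected automatically.

### A. Motivation

Scott and Nowak [1, Th. 5] analyze a constrained form of structural risk minimization (NP-SRM) over classes $\mathcal H^1,\dots,\mathcal H^K$. Apart from confidence terms, their bounds on the false alarm probability $R_0$ and the miss probability $R_1$ read

$$R_0(\hat h)\le\alpha+C\sqrt{\frac{V_K\log n_0}{n_0}},\qquad R_1(\hat h)\le\min_{k\le K}\Big(\inf_{h\in\mathcal H^k:\,R_0(h)\le\alpha}R_1(h)+C\sqrt{\frac{V_k\log n_1}{n_1}}\Big).\tag{1}$$

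The tolerance in the first bound is set by the largest class. It can be much greater than $\alpha$ when false alarms must be rare.

Moreover, the level is often unknown at training time. In multiple testing, for example, it depends on the test data. Retraining at each level does not produce a $p$-value, since the decisions need not be nested.

*Example 1:* Suppose two disjoint sets have probabilities $0.1$ and $0.3$ under class 0, and $0.4$ and $0.6$ under class 1. The better feasible set is the first at level $0.1$ and the second at level $0.3$. Relaxing the level thus withdraws every earlier alarm. A nested family that matches both sets must combine them.

### B. Previous Work on NP Classification

Learning with a false alarm tolerance originates with Cannon *et al.* [2]. Scott [3] studies scalar combinations of the two errors. Kalan and Kpotufe [4] determine the distribution-free dependence on $n_1$, up to logarithms, for one class and one level.

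Rigollet and Tong [5] remove the tolerance for convex surrogate risks over the convex hull of $M$ classifiers. Under a feasibility assumption, their excess is of order $\alpha^{-1}\sqrt{\log M/n_0}+\sqrt{\log M/n_1}$. We borrow their use of convexity to bound the cost of tightening a constraint. Here convexity comes from randomization, as in the ROC convex hull of Provost and Fawcett [6]. Plug-in rules meet the level and have power guarantees under smoothness assumptions [7]. A given score can be calibrated at one level [8] or at all levels [9], but this does not make it competitive with a class of classifiers.

Clémençon and Vayatis [10] build a score by overlaying cost-sensitive classifiers, under regularity assumptions. The closest distribution-free results concern omniprediction [11]–[14], where one score attains excess weighted error $\sqrt{V/n}$, up to logarithms, for all misclassification costs. With balanced samples, this translates to an excess miss probability of order $\alpha^{-1}\sqrt{V/n}$, again up to logarithms. We obtain $\alpha^{-1/2}\sqrt{V/n}$. For one prescribed cost, logarithm-free bounds follow from the optimal agnostic learner of Mathiasen, Qian, and Zhivotovskiy [15]. A union bound over costs brings a logarithm back.

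Several of our tools have known sources. Fitting cost-specific classifiers and merging them online is the approach of Gibbs and Tibshirani [13]. Our merging step uses defensive forecasting [16], two-point hedging [17], and product weights [18]. Lemma 5 adapts Hanneke's recursive majority vote [19].

### C. Notation

We observe independent samples of sizes $n_0,n_1\ge1$ from distributions $P_0,P_1$ on $\mathcal X$. For i.i.d. labeled data, all bounds apply conditionally on the labels.

A *test* is a measurable map $h:\mathcal X\to[0,1]$, giving the probability of declaring class 1. Sets are identified with their indicators. Put

$$R_0(h)=\int h\,dP_0,\qquad R_1(h)=1-\int h\,dP_1,\qquad L_\lambda(h)=R_1(h)+\lambda R_0(h).$$

Let $\mathcal H^k$, $k\ge1$, be nonempty classes of sets with VC dimensions at most the integers $1\le V_1<V_2<\cdots$. For measurability we take each class to be countable. The bounds extend to pointwise limits by dominated convergence. Define

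$$\beta_k(\alpha)=\inf\{R_1(h):h\in\operatorname{conv}(\mathcal H^k\cup\{0,1\}),\ R_0(h)\le\alpha\}.$$

This benchmark is at most the infimum in (1). Let $\beta^*(\alpha)$ be the same infimum over all tests.

For $\delta\in(0,1)$ write

$$\ell=\log(e/\delta),\qquad D_k=V_k+\ell,\qquad N_\alpha=\min(n_1,\alpha n_0),$$

$$\epsilon(\lambda,D)=\sqrt{D/n_1}+\min(\lambda,\sqrt\lambda)\sqrt{D/n_0}.$$

The letters $C,c$ denote positive universal constants that may change between occurrences. Splitting the samples into a bounded number of equal parts, or dividing $\delta$ by a constant, affects only these constants.

### D. Problem Statement

A family of tests $(\hat h_\alpha)_{\alpha\ge0}$ is *nested* if $\alpha\mapsto\hat h_\alpha(x)$ is continuous and nondecreasing for every $x$. With $U$ uniform on $(0,1)$, it defines the $p$-value

$$\hat p(x)=\min\{1,\inf\{\alpha:\hat h_\alpha(x)\ge U\}\}.$$

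For $\alpha<1$, declaring class 1 when $\hat p(x)\le\alpha$ is exactly the test $\hat h_\alpha$. We seek a nested family having the following properties on one event of probability $1-\delta$.

**Validity:** $R_0(\hat h_\alpha)\le\alpha$ for every $\alpha$.

**Oracle inequalities:** At every level, $\hat h_\alpha$ competes with the class best suited to that level (Section III).

**Optimal rates:** The remainder matches a minimax lower bound (Sections V and VI).

## II. Neyman–Pearson and Certified Lists

The learner first computes candidate classifiers with upper bounds on both errors. It then merges them into a chain, and finally assigns levels along the chain.

### A. Lists and Their Curves

A *list* is a countable collection of triples $(g,a,b)$, where $g$ is a set and $a,b\in[0,1]$. It always includes $(\emptyset,0,1)$ and $(\mathcal X,1,0)$. It is *certified* if $R_0(g)\le a$ and $R_1(g)\le b$ for every entry. Define

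$$F(\lambda)=\inf_{(g,a,b)}(b+\lambda a),\qquad \phi(\alpha)=\sup_{\lambda\ge0}\,(F(\lambda)-\lambda\alpha).\tag{2}$$

We have $F(\lambda)\le\min(1,\lambda)$. The *curve* $\phi$ is convex and nonincreasing, with values in $[0,1]$. For finitely many pairs $(a,b)$, linear programming duality shows that $\phi(\alpha)$ is the least average of $b$ over mixtures whose average of $a$ is at most $\alpha$.

*Lemma 1:* Let $\alpha>0$. The supremum in (2) may be restricted to $\lambda\le1/\alpha$. If $F(\lambda)\le\beta+\lambda\alpha+\kappa\,\epsilon(\lambda,D)$ for all $\lambda\ge0$, with $\kappa\ge0$, then

$$\phi(\alpha)\le\beta+2\kappa\sqrt{D/N_\alpha},\qquad \phi\big(\alpha+\kappa\sqrt{D/n_0}\big)\le\beta+\kappa\sqrt{D/n_1}.$$

*Proof:* The quantity $F(\lambda)-\lambda\alpha$ is zero at $\lambda=0$ and negative for $\lambda>1/\alpha$. The first bound follows from $\epsilon(1/\alpha,D)\le2\sqrt{D/N_\alpha}$. The second follows from $\epsilon(\lambda,D)\le\sqrt{D/n_1}+\lambda\sqrt{D/n_0}$. □

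### B. Lists From VC Classes

Suppose that certain sets $A$ come with correct confidence intervals $[P_y^-(A),P_y^+(A)]$ for $P_y(A)$, of widths $W_y(A)$, $y=0,1$. A finite family of disjoint sets $A_j$ then *generates* the certified entry

$$\Big(\bigcup_jA_j,\ \sum_jP_0^+(A_j),\ 1-\sum_jP_1^-(A_j)\Big).$$

Intervals and coordinates are always clipped to $[0,1]$.

*Lemma 2:* Let $A_j$ be finitely many disjoint subsets of a set $h$. If the list contains the entries generated by all subfamilies, then

$$F(\lambda)\le L_\lambda(h)+P_1\Big(h\setminus\bigcup_jA_j\Big)+\sum_{j:\,\lambda P_0(A_j)\le P_1(A_j)}\big(W_1(A_j)+\lambda W_0(A_j)\big).$$

*Proof:* Replacing $h$ by $\bigcup_jA_j$ increases $L_\lambda$ by at most the second term. Deleting the pieces with $\lambda P_0(A_j)>P_1(A_j)$ does not increase it. Use the entry generated by the remaining pieces. □

*Proposition 1:* One can learn a list that, with probability at least $1-\delta$, is certified and satisfies

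$$F(\lambda)\le L_\lambda(h)+C\epsilon(\lambda,D_k)\qquad\text{for all }\lambda\ge0,\ k\ge1,\ h\in\mathcal H^k.$$

The proof is given in Appendix I. It cuts each $h$ into pieces of geometrically decreasing $P_1$-probability. Each piece lies in a known set whose $P_0$-probability is not much larger than $R_0(h)$. This avoids the factor $\log(1/\alpha)$ of relative deviation bounds.

### C. From Lists to Nested Tests

In the next two results the list is fixed, or independent of the samples. No VC assumption is needed.

*Proposition 2:* Given a certified list, one can learn a randomized score $S\in[0,1]$, drawn from a kernel $K(ds\mid x)$, and sets $\emptyset=Q_0\subset Q_1\subset\dots\subset Q_{m+1}=\mathcal X\times[0,1]$ such that, with probability at least $1-\delta$,

$$\min_iL_\lambda(Q_i)\le F(\lambda)+C\epsilon(\lambda,\ell)\qquad\text{for all }\lambda\ge0.$$

Here $Q_i$ is identified with the test that declares class 1 when $(x,S)\in Q_i$.

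*Theorem 1:* Given a certified list with curve $\phi$, one can learn a nested family that, with probability at least $1-\delta$, satisfies $R_0(\hat h_\alpha)\le\alpha$ for all $\alpha\ge0$ and, for all $\alpha\in(0,1]$,

$$R_1(\hat h_\alpha)\le\phi(\alpha)+C\sqrt{\ell/N_\alpha},\qquad R_1\big(\hat h_{\alpha+C\sqrt{\ell/n_0}}\big)\le\phi(\alpha)+C\sqrt{\ell/n_1}.\tag{3}$$

The proofs are given in Appendices II and III. A fixed division of $\delta$ among the dyadic ranges of $\alpha$ would introduce an iterated logarithm. We divide $\delta$ according to the power gained in each range, using the fact that the total gain is at most one.

## III. Neyman–Pearson and Structural Risk Minimization

We can now state the main result.

*Theorem 2:* There is a learner, depending only on $\delta$ and the hierarchy $(\mathcal H^k,V_k)$, that outputs a nested family with the following property. For any $P_0,P_1,n_0,n_1$, with probability at least $1-\delta$,

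$$R_0(\hat h_\alpha)\le\alpha\qquad\text{for all }\alpha\ge0\tag{4}$$

and, for all $\alpha\in(0,1]$,

$$R_1(\hat h_\alpha)\le\inf_{k\ge1}\left(\beta_k(\alpha)+C\sqrt{\frac{V_k+\log(e/\delta)}{\min(n_1,\alpha n_0)}}\right).\tag{5}$$

On the same event, for all $\alpha\in(0,1]$ and $k\ge1$,

$$R_1\big(\hat h_{\alpha+C\sqrt{D_k/n_0}}\big)\le\beta_k(\alpha)+C\sqrt{D_k/n_1}.\tag{6}$$

*Proof:* If $\min(n_0,n_1)$ is below a constant multiple of $\ell$, the constant tests $\hat h_\alpha=\min(\alpha,1)$ suffice. Otherwise, apply Proposition 1 to half of each sample and Theorem 1 to the other half. Since $L_\lambda$ is affine, Proposition 1 extends to $\operatorname{conv}(\mathcal H^k\cup\{0,1\})$. Hence

$$F(\lambda)\le\beta_k(\alpha)+\lambda\alpha+C\epsilon(\lambda,D_k)$$

for all $\lambda,\alpha,k$. Lemma 1 and (3) give (5) and (6). If the level shifted by Lemma 1 exceeds one, apply (3) at level one, where $\phi=0$, and use nestedness. □

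*Remark 1:* Theorem 2 implies (1), for a randomized test, with both logarithms deleted. Take the member of the family at level $\alpha+C\sqrt{D_K/n_0}$, and apply (4), (6), and nestedness. Inequality (5) needs neither a tolerance nor a largest class $K$.

*Remark 2:* Randomization is necessary. Let $P_1$ be a point mass at $x$, let $\{x\}\in\mathcal H^1$, and let $P_0(\{x\})$ be either $\alpha$ or $\alpha+\tau$. A nonrandomized test that omits $x$ has excess miss probability one in the first case. One that includes $x$ is invalid in the second. The sampling laws merge as $\tau\to0$, so no such learner has excess below one together with validity when $\delta<1/2$. A related obstruction appears in [5].

*Example 2:* Let $n_0=n_1=n$ and $\alpha=n^{-1/2}$, with $k$ and $\delta$ fixed. The tolerance in (1) is of larger order than $\alpha$, and a bound of order $\alpha^{-1}n^{-1/2}$ does not tend to zero. Theorem 2 gives a valid test with excess $O(n^{-1/4})$. The same $p$-value has excess $O(n^{-1/2})$ at every constant level.

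## IV. Consistency

The next result strengthens the conclusion of [1, Th. 6] in two ways. Convergence is uniform in the level, and eventually no level is exceeded.

*Theorem 3:* Consider $n$ i.i.d. labeled examples, with both labels having positive probability, and set $\delta=n^{-2}$. Suppose $\inf_k\beta_k(\alpha)=\beta^*(\alpha)$ for all $\alpha\in(0,1]$. Then, almost surely, (4) holds for all large $n$, and for every $\alpha_0>0$,

$$\sup_{\alpha_0\le\alpha\le1}|R_1(\hat h_\alpha)-\beta^*(\alpha)|\to0.$$

*Proof:* By the Borel–Cantelli lemma, (4) and (5) eventually hold. Both sample sizes grow linearly. Thus $\limsup R_1(\hat h_\alpha)\le\beta^*(\alpha)$ for every $\alpha\in(0,1]$, while (4) gives $R_1(\hat h_\alpha)\ge\beta^*(\alpha)$. The function $\beta^*$ is convex on $[0,\infty)$, hence continuous on $[\alpha_0,1]$. Pointwise convergence of monotone functions to a continuous limit on a compact interval is uniform. □

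Dyadic histograms on $[0,1]^d$ satisfy the hypothesis for all distributions. Indeed, their mixtures approximate any test in $L_1(P_0+P_1)$, and a slight mixing with the zero test restores the level.

## V. Rates of Convergence

The remainder in (5) cannot be reduced by giving up nestedness, model selection, or uniformity in $\alpha$.

*Theorem 4:* Let $\mathcal H$ have VC dimension $V\ge3$, and fix $0<\alpha\le1/4$ and $\delta\le1/8$. Consider a learner that may output any test. Suppose that, whenever $\mathcal H$ contains a most powerful test of size $\alpha$, it satisfies $R_0(\hat h)\le\alpha$ and $R_1(\hat h)\le\beta^*(\alpha)+\varepsilon$ with probability at least $1-\delta$. Then

$$\varepsilon\ge c\min\Big\{1,\sqrt{(V+\ell)/N_\alpha}\Big\}.$$

The proof, by standard testing arguments, is given in Appendix IV. The dependence on $V/n_1$ appears in [4] for learners with values in $\mathcal H$.

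## VI. Rates for Dyadic Trees

Theorem 1 also applies to lists that do not come from VC bounds. Let $\mathcal X=[0,1]^d$, $d\ge2$. The box-counting class of [1] imposes the following conditions on $P_1$ and the optimal decision set $G$.

**A0:** $P_1$ has a Lebesgue density bounded by $c_0$.

**A1:** For every $m$, the boundary $\partial G$ meets at most $c_1m^{d-1}$ cells of the regular grid of side $1/m$.

Put $r_d(N)=N^{-1/d}$ for $d\ge3$ and $r_2(N)=N^{-1/2}\log(2+N)$.

*Theorem 5:* There is a learner, not depending on $c_0,c_1$, whose nested family has the following property under A0. With probability at least $1-\delta$, (4) holds and

$$R_1(\hat h_\alpha)\le R_1(G)+C'\Big(r_d(N_\alpha)+\sqrt{\ell/N_\alpha}\Big)$$

for all $\alpha\in(0,1]$ and all sets $G$ satisfying A1 and $R_0(G)\le\alpha$. Here $C'$ depends only on $c_0,c_1,d$.

Conversely, let $\alpha\le1/4$, $\delta\le1/8$, $c_0\ge2$, and let $c_1$ exceed a constant depending on $d$. If a learner is valid at level $\alpha$ and has excess at most $\varepsilon$, with probability $1-\delta$ throughout the box-counting class, then $\varepsilon\ge c\min(1,N_\alpha^{-1/d})$.

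The proof is given in Appendix V. For $d\ge3$ and fixed $\delta$, the minimax rate is therefore $\min(n_1,\alpha n_0)^{-1/d}$. In comparison, [1, Th. 7] gives $n^{-1/(d+1)}$ for both excess errors, and [1, Sec. VI-D] announces $n^{-1/d}$ up to a logarithmic factor. Our list follows the spatially adaptive idea described there.

## VII. Conclusion

One learned $p$-value can be valid at every level and compete with every class in a hierarchy, at the minimax rate of each individual problem. The resulting tests are randomized and generally lie outside the given classes. We have not optimized the constants, and we make no claim of computational efficiency. For the box-counting class in dimension two, a logarithmic gap remains between our bounds.

## Appendix I: Proof of Proposition 1

In Lemmas 3–5, $\hat P$ is the empirical measure of $n$ independent draws from $P$, and all classes are countable. We use the following known inequality. It combines Haussler's packing bound [20], applied to measures conditioned on the envelope, the maximal inequality [21, Cor. 5.1], and Bousquet's inequality [22].

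*Lemma 3:* Let $\mathcal A$ have VC dimension at most $V$, where $V\ge1$. Suppose every member has probability at most $m$, and all lie in one set of probability at most $Km$, where $K\ge1$. For $t>0$ put $\rho^2=(V\log(eK)+t)/n$. With probability at least $1-e^{-t}$,

$$\sup_{A\in\mathcal A}|\hat P(A)-P(A)|\le C(\rho\sqrt m+\rho^2).$$

*Lemma 4:* Let $t\ge1$. Each of the following statements holds with probability at least $1-e^{-t}$.

(a) Let $\mathcal A$ consist of subsets of a known set $E$ and have VC dimension at most $V$. Fix $K\ge1$, take $\rho$ as above, and put $v(A)=P(A)+P(E)/K+\rho^2$. Then every $P(A)$ lies in an interval, determined by the data, of width at most $C\rho\sqrt{v(A)}$. Also,

$$P(A)\le2\hat P(A)+P(E)/K+C\rho^2.\tag{7}$$

(b) Let $\mathcal A$ be a finite chain and let $nm\ge t$. For a universal $C_0$ and all $A\in\mathcal A$,

$$|\hat P(A)-P(A)|\le C_0\sqrt{t/(nm)}\,(P(A)+m).$$

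*Proof:* For (a), add $E$ to the class. For $0\le i\le\lceil\log_2K\rceil$, apply Lemma 3 to the members with $P(A)\le2^iP(E)/K$, replacing $t$ by $t+\log(2+\log_2K)$. This gives

$$|\hat P(A)-P(A)|\le C\rho\sqrt{v(A)}\le v(A)/2+C\rho^2,$$

and hence (7). Define $\hat v$ like $v$, with $\hat P$ in place of $P$. Since $v(E)/K^2\le2v(A)$, we have $|\hat v-v|\le C\rho\sqrt v$. Both $v$ and $\hat v$ are at least $\rho^2$, so they agree within a universal factor. The interval $\hat P(A)\pm C\rho\sqrt{\hat v(A)}$ therefore has the required properties.

For (b), apply Lemma 3 for each $i\ge0$ to the members with $P(A)\le2^im$, using $V=K=1$ and $2^{i+1}t$ in place of $t$. The deviation is at most $C2^im\sqrt{t/(nm)}$, and the failure probabilities sum to at most $e^{-t}$. For each $A$, use the smallest admissible $i$. □

*Lemma 5:* Let $\mathcal C$ be nonempty, with VC dimension at most $V$. From the sample one can choose a finite sequence of members whose majority set $B$, consisting of the points in at least half of them, has the following property. For each $t\ge1$, with probability at least $1-2e^{-t}$,

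$$P(B)\le C\Big(\inf_{h\in\mathcal C}P(h)+\frac{V+t}{n}\Big).$$

*Proof:* We use the recursion of [19]. By discarding points, assume that $n$ is a power of four. For disjoint index sets $I,I'$, with $|I|$ a power of four, define a sequence $\mathcal L(I,I')$ as follows. If $|I|=1$, it consists of one member of $\mathcal C$ containing the fewest points indexed by $I'$. Otherwise, divide $I$ into quarters $I_0,\dots,I_3$ and concatenate

$$\mathcal L_u=\mathcal L\big(I_0,\ I'\cup(I\setminus(I_0\cup I_u))\big),\qquad u=1,2,3.$$

The output is $\mathcal L(\{1,\dots,n\},\emptyset)$.

Fix $\kappa\ge V$. Let $\Omega$ be the event that some member of $\mathcal C$ contains at most $\kappa$ of the $n$ points. On $\Omega$, each member of $\mathcal L(I,I')$ contains at most $\kappa$ points indexed by $I'$. We claim that, for a large universal $K$, the majority set $B$ of $\mathcal L(I,I')$ satisfies

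$$\Pr\big(\Omega,\ |I|P(B)>K(\kappa+t)\big)\le e^{-t}\qquad(t\ge1).$$

This is trivial for $|I|=1$. Otherwise let $B_u$ be the majority set of $\mathcal L_u$, which is independent of the points indexed by $I_u$. Apply the induction hypothesis to $B_u$. Apply (7) on $I_u$ to $\{h\cap B_u:h\in\mathcal C\}$, with $E=B_u$. Use $t+2$ in all six applications. On $\Omega$, outside an event of probability $6e^{-t-2}\le e^{-t}$,

$$P(h\cap B_u)\le C\log(eK)(\kappa+t)/|I|\qquad\text{for }h\in\mathcal L_{u'},\ u'\ne u.$$

Every $x\in B$ lies in some $B_u$, and also in at least a quarter of the members of the other two sequences. Thus $P(B)$ is at most twelve times the last bound. This proves the claim when $K\ge12C\log(eK)$.

Finally, apply Bernstein's inequality to a member whose probability is within $1/n$ of the infimum. It gives $\Pr(\Omega)\ge1-e^{-t}$ for $\kappa=C(n\inf_hP(h)+V+t)$. □

We now prove the proposition. If a sample has only one point, the two constant entries suffice. Otherwise split each sample in half. Fix $k$, and write $V=V_k$ and $D=D_k$. For each $j\ge1$ with $4^j\le n_1/D$, set $t_j=C_1j^2D$, where $C_1$ is a large constant.

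*Cells.* Take a maximal $2^{-j}$-separated subset of $\mathcal H^k$ in the empirical $L_1$ distance of the first class 1 half. Partition $\mathcal H^k$ into cells by nearest member. Haussler's bound $e(V+1)(2e\,2^j)^V$ shows that there are at most $e^{CVj}$ cells [20]. The differences $h\setminus h'$ form a class of VC dimension at most $CV$. Apply (7) to it with $E=\mathcal X$, $K=2^j$, and $t=t_j$. Since $\rho^2\le Cj^24^{-j}$, we obtain $P_1(h\setminus h')\le C2^{-j}$ whenever $h,h'$ share a cell.

*Envelopes.* Apply Lemma 5 to each cell, using the first class 0 half and $t=t_j$. Let $B_j(h)$ be the majority set for the cell of $h$. A point outside $B_j(h)$ is missed by at least half of the voters, and all voters lie in that cell. Therefore

$$P_1(h\setminus B_j(h))\le C2^{-j},\qquad P_0(B_j(h))\le C\big(R_0(h)+j^2D/n_0\big).\tag{8}$$

*Entries.* Put $E_j(h)=B_j(h)\setminus\bigcup_{i<j}B_i(h)$ and $A_j(h)=h\cap E_j(h)$. There are at most $e^{CVj^2}$ possible sets $E_j(h)$. For each such set $E$, apply Lemma 4(a) to $\{h'\cap E:h'\in\mathcal H^k\}$ on both second halves, with $K=2^j$ and $t=t_j$. For every $h$, include the entries generated by all subfamilies of $(A_j(h))_j$. Also include the entry generated by $h$ itself, using Lemma 4(a) on $\mathcal H^k$ with $E=\mathcal X$, $K=1$, and $t=C_1D$.

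Since $V_k\ge k$, the failure probabilities over all $k$ and $j$ sum to at most $\delta$ when $C_1$ is large. Outside this event the list is certified.

The entry for $h$ itself gives $F(\lambda)\le L_\lambda(h)+C(\sqrt{D/n_1}+\lambda\sqrt{D/n_0})$. This settles $\lambda\le1$.

For $\lambda>1$ write $\epsilon=\epsilon(\lambda,D)$. As $F\le1$, we may assume $\lambda R_0(h)\le1$ and $\epsilon\le1/2$. Apply Lemma 2 to the pieces $A_j(h)$ with $j\le J=\lfloor\log_2(1/\epsilon)\rfloor$. They are defined because $4^J\le n_1/D$. By (8),

$$P_1\Big(h\setminus\bigcup_{j\le J}A_j\Big)\le C\epsilon,\qquad P_1(A_j)\le C2^{-j},\qquad \lambda P_0(E_j)\le C(1+j^2\epsilon^2)\le C.$$

For a piece with $\lambda P_0(A_j)\le P_1(A_j)$, Lemma 4(a) now gives

$$W_1(A_j)+\lambda W_0(A_j)\le Cj\epsilon\sqrt{2^{-j}+j^2\epsilon^2}\le Cj^22^{-j/2}\epsilon.$$

The sum over $j$ is at most $C\epsilon$. This completes the proof.

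## Appendix II: Proof of Proposition 2

We begin with a forecasting lemma. Its weights need not have a bounded sum, because only functions that are nonzero at the same point are charged together.

*Lemma 6:* Let $(X_t,Y_t)$, $t\le T$, be independent copies of $(X,Y)\in\mathcal X\times\{0,1\}$. Consider finitely many *bets* $f_i:\mathcal X\times[0,1]\to[-1/2,1/2]$. Each has a weight $w_i>0$ and a *charge* $c_i(s,y)$, which is either $(1-s)y$ or $s(1-y)$. Suppose

$$\sum_iw_if_i(x,s)^2c_i(s,y)\le H(x,y)\ \text{ for all }x,s,y,\qquad T\,\mathbb EH(X,Y)\le1.\tag{9}$$

One can learn a kernel $K(ds\mid x)$ such that, with probability at least $1-\delta$, for all $i$,

$$T\,\mathbb E_K\frac{z_i}{1+z_i}\le2\log\Big(2+\frac8{w_i\delta}\Big),\qquad z_i=f_i(X,S)(Y-S).\tag{10}$$

Under $\mathbb E_K$, the pair $(X,Y)$ is fresh and $S$ is drawn from $K(\cdot\mid X)$.

*Proof:* We choose forecasts $S_t$ sequentially. Put

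$$z_{it}=f_i(X_t,S_t)(Y_t-S_t),\qquad M_{it}=\prod_{u\le t}(1+z_{iu}),\qquad\psi(M)=M-1-\log M\ge0.$$

For $y\in\{0,1\}$ we have $(y-s)^2=c_i(s,y)+d_i(s)(y-s)$, where $d_i(s)=-s$ for the first charge and $d_i(s)=1-s$ for the second. Define

$$G_t(x,s)=\sum_iw_i\big[(M_{i,t-1}-1)f_i(x,s)+3f_i(x,s)^2d_i(s)\big].$$

Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\sum_iw_i\big[\psi(M_{it})-\psi(M_{i,t-1})+2z_{it}^2\big]\le G_t(X_t,S_t)(Y_t-S_t)+3H(X_t,Y_t).\tag{11}$$

We have $|G_t|\le\bar G:=(2^T+1)\sum_iw_i$. Fix a finite grid in $[0,1]$ that contains both endpoints and has mesh at most $1/(T\bar G)$. Define $K_t(\cdot\mid x)$ as follows.

1) If $G_t(x,0)\le0$, forecast $0$.
2) Otherwise, if $G_t(x,1)\ge0$, forecast $1$.
3) Otherwise, take the first adjacent grid points $s<s'$ with $G_t(x,s)>0\ge G_t(x,s')$, and mix them so that $G_t$ has mean zero.

Draw $S_t$ from $K_t(\cdot\mid X_t)$. For either value of $Y_t$, the first term on the right of (11) has conditional mean at most $1/T$. Summing gives

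$$\mathbb E\sum_iw_i\Big[\psi(M_{iT})+2\sum_tz_{it}^2\Big]\le4.\tag{12}$$

Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. Put

$$\theta_{it}=\mathbb E_t(1+z_{it})^{-1},\qquad Z_i=\prod_t[(1+z_{it})\theta_{it}]^{-1}.$$

Then $\mathbb EZ_i=1$, so

$$\mathbb E\psi(Z_i)=\sum_t\mathbb E[\log(1+z_{it})+\log\theta_{it}]\le\sum_t\mathbb E[z_{it}+\theta_{it}-1]=\sum_t\mathbb E\frac{z_{it}^2}{1+z_{it}}\le2\sum_t\mathbb Ez_{it}^2.$$

By (12) and Markov's inequality, $\sum_iw_i[\psi(M_{iT})+\psi(Z_i)]\le4/\delta$ with probability at least $1-\delta$. As $\psi(M)\ge M/2-1$, both $M_{iT}$ and $Z_i$ are then at most $2+8/(w_i\delta)$. With $K=T^{-1}\sum_tK_t$,

$$T\,\mathbb E_K\frac{z_i}{1+z_i}=\sum_t(1-\theta_{it})\le-\sum_t\log\theta_{it}=\log(M_{iT}Z_i).\qquad\square$$

We turn to the proposition and write $\epsilon(\lambda)=\epsilon(\lambda,\ell)$. If $\min(n_0,n_1)<8\ell$, the two constant tests suffice. They also suffice for $\lambda\notin[1/n_1,n_0/\ell]$. We exclude these cases.

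*Step 1: Discretization.* Round each $a$ up to a multiple of $1/n_0$ and each $b$ up to a multiple of $1/n_1$. Keep one entry for each resulting pair. This increases $F$ by at most $1/n_1+\min(1,\lambda/n_0)\le\epsilon(\lambda)$, so we may work with the rounded list.

Put $\nu(\lambda)=\min(n_0,n_1,n_0/\lambda)$. Direct comparison gives

$$\min(1,\lambda)\sqrt{\ell/\nu(\lambda)}\le\epsilon(\lambda),\qquad\Big(\frac1{n_1}+\frac\lambda{n_0}\Big)\sqrt{\ell\nu(\lambda)}\le\epsilon(\lambda).\tag{13}$$

Consider the *octaves* $[2^r,2^{r+1})$ that meet $[1/n_1,n_0/\ell]$. For each, let $\nu_r=\nu(2^r)\ge\ell$, and choose $\Delta_r=2^{-J_r}$, with $J_r\ge0$ an integer, so that

$$\tfrac12\sqrt{\ell/\nu_r}<\Delta_r\le\sqrt{\ell/\nu_r}.$$

Place grid points at $2^{r+u\Delta_r}$, $0\le u<2^{J_r}$. Each relevant $\lambda$ satisfies $\mu\le\lambda\le(1+\Delta_r)\mu$ for a grid point $\mu$ in its octave. Then $L_\lambda\le(1+\Delta_r)L_\mu$, and $\Delta_rF(\mu)\le\epsilon(\mu)$ by (13). Since $F$ and $\epsilon$ are nondecreasing, it suffices to treat grid points.

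At each grid point $\mu$, choose an entry minimizing $b+\mu a$. Read in decreasing order, the grid divides into maximal runs $i=1,\dots,m$ with a constant choice $(g_i,a_i,b_i)$. Let $\mu_i^-\le\mu_i^+$ be the endpoints of run $i$.

If distinct pairs $(a,b)$ and $(a',b')$ are chosen at $\mu>\mu'$, then $\mu'(a'-a)\le b-b'\le\mu(a'-a)$. Hence $a'\ge a+1/n_0$ and $b'\le b-1/n_1$. Also $\mu a\le F(\mu)\le1$. Thus, for $\mu$ in run $i$,

$$R_0(g_i)\le a_i\le\min(1,1/\mu),\qquad i\le1+\nu(\mu).\tag{14}$$

*Step 2: The chain.* Let $\Lambda(s)=n_0s/(n_1(1-s))\in[0,\infty]$, and set

$$Q_i=\{(x,s):\Lambda(s)>\mu_i^+\}\cup\{(x,s):x\in g_i,\ \Lambda(s)\ge\mu_i^-\}.$$

These sets increase with $i$ because $\mu_i^->\mu_{i+1}^+$. The set $Q_i$ is obtained from $g_i\times[0,1]$ by removing $U_i^-$ and adding $U_i^+$, where

$$U_i^-=\{x\in g_i,\ \Lambda(s)<\mu_i^-\},\qquad U_i^+=\{x\notin g_i,\ \Lambda(s)>\mu_i^+\}.$$

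To form a labeled sample, put $n=n_0+n_1$, $\pi_y=n_y/n$, and $T=\lfloor n/4\rfloor\ge n/8$. Draw $T$ independent labels with probabilities $\pi_y$, and attach to each an unused example of that class. By the Chernoff bound, a sample runs out with probability at most $(e/4)^{n_0}+(e/4)^{n_1}\le\delta$. In that case we return any score. We may thus analyze i.i.d. pairs at an extra failure probability of $\delta$.

*Step 3: The bets.* Call $\mu_*=\mu_i^\pm$ the *anchor* of $U_i^\pm$, and let $r$ be its octave. Partition $U_i^\pm$ according to $\tau=|\log_2(\Lambda(s)/\mu_*)|$:

- piece $0$ has $\tau<\Delta_r$;
- piece $j$, for $1\le j\le J_r$, has $2^{j-1}\Delta_r\le\tau<2^j\Delta_r$;
- piece $J_r+1$ has $\tau\ge1$.

The last piece is called *far* and the others *near*. Put $\eta_j=2^j\Delta_r/8\le1/4$. The bet for piece $j$ is its indicator multiplied by $\eta_j$ for $U_i^-$, and by $-\eta_j$ for $U_i^+$. Near bets have weight $16^{-j}/\ell$. Far bets have weight $1/(i^2\nu_r)$.

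We choose charges and verify (9). Put $\chi(y)=y/n_1+(1-y)/n_0$, so that $T\,\mathbb E\chi(Y)\le1/2$. For near bets, and for the far bet of $U_i^+$, use $s(1-y)$ if $\nu_r=n_0$ and $(1-s)y$ otherwise. On these pieces $\Lambda(s)\ge2^{r-1}$, and $n_1(1-s)\le\min(n_1,n_0/\Lambda(s))$. In both cases, the charge is therefore at most $2\nu_r\chi(y)$.

A near bet with index $j$ thus contributes at most $4^{-j}\chi(y)/32$ to (9). Fix $s$ and $j$. The anchors of the nonzero near bets lie in at most three octaves, with at most $2^{j+1}$ in each. Each anchor supplies at most one such bet. The total near contribution is at most

$$\sum_{j\ge0}3\cdot2^{j+1}4^{-j}\chi(y)/32\le\chi(y).$$

For the far bet of $U_i^-$, use $(1-s)y\le y$ if $\nu_r=n_1$. Otherwise use $s(1-y)$, which on that piece is at most $g_i(x)(1-y)$. In this second case (14) gives $T\,\mathbb E[g_i(X)(1-Y)]\le n_0R_0(g_i)\le\nu_r$. Each far bet, of either sign, therefore contributes at most $1/(16i^2)$ to $T\,\mathbb EH$. These contributions sum to less than $1/2$, which proves (9).

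Apply Lemma 6. By (14), $i\le1+\nu_r$, and $\nu_r\le\ell4^{J_r}$. For every piece $j$, near or far, the right side of (10) is consequently at most $C(\ell+j)$.

*Step 4: The cost of each piece.* Extend $P_y$ to the joint law of $(X,S)$, and write $m_y(U)=T\pi_yP_y(U)$. For $p=\Lambda^{-1}(\mu)$, define

$$\Gamma_\mu(U)=(1-p)m_1(U)-p\,m_0(U)=\frac Tn\cdot\frac{P_1(U)-\mu P_0(U)}{1/n_1+\mu/n_0}.\tag{15}$$

Since $(1-p)n_1\le\min(n_1,n_0/\mu)$, we also have

$$\min\{(1-p)m_1(U),\ p\,m_0(U)\}\le\nu(\mu).\tag{16}$$

Let $U$ be piece $j$ of $U_i^-$. Take $p=\Lambda^{-1}(\mu_i^-)$ and $\eta=\eta_j$, and let $q\le p$ be the upper endpoint of the piece's range of $s$. As $z/(1+z)$ is increasing, (10) implies

$$\frac{(1-q)m_1(U)}{1+\eta(1-q)}-\frac{q\,m_0(U)}{1-\eta q}\le\frac{C(\ell+j)}\eta.$$

Multiply by $(1-p)(1+\eta(1-q))/(1-q)\le2$. Since $(1+\eta(1-q))/(1-\eta q)\le1+2\eta$,

$$(1-p)m_1(U)-(1+2\eta)\frac{\Lambda(q)}{\Lambda(p)}\,p\,m_0(U)\le\frac{C(\ell+j)}\eta.$$

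For $j\ge1$ we have $\Lambda(q)/\Lambda(p)=2^{-4\eta}\le(1+2\eta)^{-1}$. Hence $\Gamma_{\mu_i^-}(U)\le C(\ell+j)/\eta_j$. For $j=0$, either $\Gamma_{\mu_i^-}(U)\le0$, or (16) gives $p\,m_0(U)\le\nu_r$. In both cases $\Gamma_{\mu_i^-}(U)\le C\ell/\eta_0+2\eta_0\nu_r$. Summing over $j$, and using $\nu_r\le2\nu(\mu_i^-)$, yields

$$\Gamma_{\mu_i^-}(U_i^-)\le C(\ell/\Delta_r+\Delta_r\nu_r)\le C\sqrt{\ell\nu(\mu_i^-)}.\tag{17}$$

The same calculation, with $y,s,p,q$ replaced by their complements to one, gives

$$-\Gamma_{\mu_i^+}(U_i^+)\le C\sqrt{\ell\nu(\mu_i^+)}.\tag{18}$$

Now let $\mu$ belong to run $i$. By (13), (15), and (17),

$$P_1(U_i^-)-\mu P_0(U_i^-)\le P_1(U_i^-)-\mu_i^-P_0(U_i^-)\le C\epsilon(\mu_i^-)\le C\epsilon(\mu).$$

Both $\Gamma_\mu$ and $\nu(\mu)$ are nonincreasing in $\mu$. So (18) gives $-\Gamma_\mu(U_i^+)\le C\sqrt{\ell\nu(\mu)}$, and then $\mu P_0(U_i^+)-P_1(U_i^+)\le C\epsilon(\mu)$. Adding the two bounds,

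$$L_\mu(Q_i)\le L_\mu(g_i)+C\epsilon(\mu)\le F(\mu)+C\epsilon(\mu).$$

This completes the proof.

## Appendix III: Proof of Theorem 1

If $\min(n_0,n_1)$ is below a constant multiple of $\ell$, use $\hat h_\alpha=\min(\alpha,1)$. Otherwise apply Proposition 2 to half of each sample. Let $\phi_Q$ be the curve of the true pairs $(R_0(Q_i),R_1(Q_i))$. Since $F(\lambda)\le\phi(a)+\lambda a$, Lemma 1 gives, for all $a\in(0,1]$,

$$\phi_Q(a)\le\phi(a)+C\sqrt{\ell/N_a},\qquad\phi_Q\big(a+C\sqrt{\ell/n_0}\big)\le\phi(a)+C\sqrt{\ell/n_1}.\tag{19}$$

Draw an independent score for each remaining example. Below, $n_y$ and $\hat R_y$ refer to these examples. Put $b_i=\hat R_1(Q_i)$. By the Dvoretzky–Kiefer–Wolfowitz inequality [23], with probability at least $1-2e^{-2\ell}\ge1-\delta$,

$$\max_i|b_i-R_1(Q_i)|\le\sqrt{\ell/n_1}.$$

*Dividing the confidence.* For integers $r\ge0$ with $M_r:=n_02^{-r}\ge C_2\ell$, put

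$$\xi_r=\phi(2^{-r-2})-\phi(2^{-r})+2^{-r}+1/M_r,\qquad t_r=\ell+\log(6/\xi_r),\qquad\gamma_r=C_0\sqrt{t_r/M_r}.$$

These numbers do not depend on the remaining examples. Telescoping shows that $\sum_r\xi_r\le6$, so $\sum_re^{-t_r}\le\delta$. Also $t_r\le\ell+\log(6M_r)$. For a large universal $C_2$, we thus have $t_r\le M_r$ and $\gamma_r\le1/24$. By Lemma 4(b), with probability at least $1-\delta$,

$$|\hat R_0(Q_i)-R_0(Q_i)|\le\gamma_r(R_0(Q_i)+2^{-r})\qquad\text{for all }i,r.$$

Set $a_0=0$ and, for $i\ge1$,

$$a_i=\min\Big\{1,\ \min_r\frac{\hat R_0(Q_i)+\gamma_r2^{-r}}{1-\gamma_r}\Big\}.$$

Then, for all $i$ and $r$,

$$R_0(Q_i)\le a_i\le R_0(Q_i)+3\gamma_r(R_0(Q_i)+2^{-r}).\tag{20}$$

*The nested family.* Let $\hat\phi$ be the curve of the pairs $(a_i,b_i)$. List its vertices from $(0,1)$ to the first one with $b=0$. Along this list, $a$ strictly increases and $b$ strictly decreases. Since $b_i$ is nonincreasing in $i$, the indices increase as well.

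Set $\hat h_{a_i}=Q_i$ at these vertices, interpolate linearly, and keep the family constant after the last vertex. The family is nested. By (20) and linearity,

$$R_0(\hat h_\alpha)\le\alpha,\qquad R_1(\hat h_\alpha)\le\hat\phi(\alpha)+\sqrt{\ell/n_1}.$$

For $a\le2^{-r}$, average (20) over a mixture attaining $\phi_Q(a)$. This bounds $\hat\phi(a+6\gamma_r2^{-r})$ and gives

$$R_1(\hat h_{a+6\gamma_r2^{-r}})\le\phi_Q(a)+2\sqrt{\ell/n_1}.\tag{21}$$

*Power.* Let $2^{-r-1}<\alpha\le2^{-r}$. If $M_r<C_2\ell$, the first bound in (3) is trivial. Otherwise take $a=(1-12\gamma_r)\alpha\ge\alpha/2$, so that $a+6\gamma_r2^{-r}\le\alpha$. By convexity,

$$\phi(a)-\phi(\alpha)\le24\gamma_r\big(\phi(\alpha/2)-\phi(\alpha)\big)\le24\gamma_r\xi_r\le C\sqrt{\ell/(\alpha n_0)}.$$

The last step uses $\xi^2(\ell+\log(6/\xi))\le C\ell$ for $0<\xi\le6$. Together with (19) and (21), this proves the first bound in (3).

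For the second bound, use $r=0$ and $a=\min(1,\alpha+C\sqrt{\ell/n_0})$ in (21). Here $\xi_0\ge1$, so $\gamma_0\le C\sqrt{\ell/n_0}$. Since $\phi_Q(1)=0$, the second part of (19) finishes the proof.

## Appendix IV: Proof of Theorem 4

We give a construction that also serves Theorem 5. Write $N=N_\alpha$. Take disjoint cells $x_0$, $x_*$, and $x_{i,\pm}$ for $1\le i\le q$. Fix $\theta\in(0,1]$ and $\gamma\in(0,1/2]$. Put $(\gamma_0,\gamma_1)=(0,\gamma)$ if $N=n_1$, and $(\gamma,0)$ otherwise. For $\sigma\in\{-1,1\}^q$, define

$$P_1(x_{i,\pm})=\frac{\theta(1\pm\sigma_i\gamma_1)}{2q},\qquad P_0(x_{i,\pm})=\frac{\theta\alpha(1\mp\sigma_i\gamma_0)}{(1-\gamma_0)q},$$

together with $P_1(x_*)=1-\theta$ and $P_0(x_*)=(1-\theta)\alpha$. These $P_0$-masses total at most $4\alpha\le1$, and the rest goes to $x_0$. Mass is uniform within cells.

The set $G_\sigma=x_*\cup\bigcup_ix_{i,\sigma_i}$ has size exactly $\alpha$. For $\lambda=(1-\gamma_0)/(2\alpha)$, the signed measure $P_1-\lambda P_0$ gives mass $\pm\sigma_i\theta\gamma/(2q)$ to $x_{i,\pm}$. It is nonnegative on $x_*$ and nonpositive on $x_0$.

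Let $d_\sigma(h)\in[0,1]$ be the average of $|h-G_\sigma|$ over the $2q$ paired cells. Whenever $R_0(h)\le\alpha$,

$$R_1(h)-R_1(G_\sigma)\ge L_\lambda(h)-L_\lambda(G_\sigma)\ge\theta\gamma\,d_\sigma(h).\tag{22}$$

In particular, $G_\sigma$ is most powerful.

Since $\log\frac{1+\gamma}{1-\gamma}\le4\gamma$, the Kullback–Leibler divergence between two sampling laws is at most $16N\theta\gamma^2/q$ times the number of differing signs. Choose $\gamma=\min\{1/2,\sqrt{q/(32N\theta)}\}$. By Pinsker's inequality, laws differing in one sign are within $1/2$ in total variation.

Pairing such laws for each cell shows that $\mathbb E_\sigma d_\sigma(\hat h)$ has average at least $1/4$ over $\sigma$. Hence some $\sigma$ satisfies $\Pr_\sigma(d_\sigma(\hat h)\ge1/8)\ge1/7>\delta$. By (22),

$$\varepsilon\ge\frac\theta8\min\Big\{\frac12,\sqrt{\frac q{32N\theta}}\Big\}.\tag{23}$$

For Theorem 4, take $\theta=1$, omit $x_*$, and let the other cells be shattered points, with $q=\lfloor(V-1)/2\rfloor$. Then (23) gives $\varepsilon\ge c\min(1,\sqrt{V/N})$.

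For the confidence term, compare $\sigma$ with $-\sigma$, using $\gamma=\min\{1/2,\sqrt{\log(1/(4\delta))/(32N)}\}$. Here $d_\sigma+d_{-\sigma}=1$. The inequality $\mathbb P(A)+\mathbb Q(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$ [24, Ch. 2] shows that, under one of the two laws, the corresponding distance is at least $1/2$ with probability at least $\sqrt\delta/2>\delta$. Thus $\varepsilon\ge\gamma/2\ge c\min(1,\sqrt{\ell/N})$. The two bounds together prove the theorem.

## Appendix V: Proof of Theorem 5

*Upper bound.* For a finite union $A$ of dyadic cubes, let $|A|$ be the least number of nodes in a $2^d$-ary dyadic tree whose labeled leaves represent $A$. Listing the nodes in preorder gives a ternary prefix code, so $\sum_A3^{-|A|}\le1$.

Apply Lemma 4(a) to each single set $A$, with $E=A$, $V=K=1$, and $t(A)=2|A|+\ell$. With probability at least $1-\delta$, all intervals are correct and

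$$W_y(A)\le C\Big(\sqrt{P_y(A)t(A)/n_y}+t(A)/n_y\Big).$$

Using half of the data, list the entries generated by all finite disjoint families of such sets. Apply Theorem 1 to the other half.

Fix $\alpha$ and $G$, and write $N=N_\alpha$. We may assume $N\ge\ell$. Let $J\ge0$ be the largest integer with $2^J\le\min(N^{1/d},\sqrt{N/\ell})$. Consider the maximal dyadic cubes that lie in $G$ and miss $\partial G$. Let $A_j$ be the union of those with side $2^{-j}$.

A cube that misses $\partial G$ lies entirely inside or outside $G$. Hence, for $j\ge1$, the parent of each cube in $A_j$ meets $\partial G$. The set $A_j$ is represented by the tree whose internal nodes are the cubes of side greater than $2^{-j}$ that meet $\partial G$. Moreover, $G\setminus\bigcup_{j\le J}A_j$ is covered by the cubes of side $2^{-J}$ that meet $\partial G$. By A0 and A1,

$$P_1(A_j)\le C'2^{-j},\qquad|A_j|\le C'2^{j(d-1)},\qquad P_1\Big(G\setminus\bigcup_{j\le J}A_j\Big)\le C'2^{-J}.$$

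For $\lambda\le1/\alpha$, both $1/n_1$ and $\lambda/n_0$ are at most $1/N$. Lemma 2 therefore gives

$$F(\lambda)-L_\lambda(G)\le C'\left(2^{-J}+\sum_{j=0}^J\sqrt{\frac{2^{j(d-2)}}N}+\sqrt{\frac\ell N}+\frac{2^{J(d-1)}+(J+1)\ell}N\right).$$

By the choice of $J$, and since $J+1\le2^J$, this is at most $C'(r_d(N)+\sqrt{\ell/N})$. Lemma 1 gives the same bound for $\phi(\alpha)-R_1(G)$, and Theorem 1 completes the argument.

*Lower bound.* Let $m$ be the smallest power of two with $m\ge4$ and $m^d\ge16N$. In Appendix IV, take as paired cells the $2q=m^{d-1}$ cubes of side $1/m$ in the bottom layer of $[0,1]^d$. Let $x_*$ be the upper half of $[0,1]^d$, let $x_0$ be the remainder, and set $\theta=1/m$.

The density of $P_1$ is at most two. To check A1, consider a grid of side $1/m'$. If $m'\le m$, the closed bottom layer meets at most $2(m')^{d-1}$ cells. If $m'>m$, the boundary of each paired cube meets at most $C_d(m'/m)^{d-1}$ cells, where $C_d$ depends only on $d$. The boundary of $x_*$ meets at most $C_d(m')^{d-1}$ cells. Thus every $G_\sigma$ satisfies A1 with a constant depending only on $d$.

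Finally, $q/(32N\theta)=m^d/(64N)\ge1/4$. So (23) gives $\varepsilon\ge1/(16m)\ge c\min(1,N^{-1/d})$. This completes the proof.
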